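# The Price of Pruning a Visual Vocabulary Online from Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a stream of $T$ must-link and cannot-link constraints on images described by $m$ visual words, we determine how many words an online learner must use to keep every constraint satisfied. Suppose that some weighting of $k$ words separates the constraints with unit margin around a distance threshold $b$. A polynomial-time randomized algorithm is presented that uses $O(k\,b^2\log m\log T)$ words in expectation over the entire stream. It needs no bound on the weights or the data, and it applies unchanged to groups of words.

The main result is a matching lower bound. It holds for all randomized learners, whatever their running time, whenever $b^2\ln m\ln T\le \exp(c\sqrt{\ln\min\{m,T\}})$ for an absolute constant $c$. The hard stream hides the best vocabulary in a Reed–Muller codeword. For comparison, efficient batch pruning has approximation ratio $\Theta(b^2\log T)$ for constant or polylogarithmic $b$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

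## 1. Introduction

An image collection may be indexed by thousands of visual words, of which only a few matter to a given user. Each word put into service must be extracted and stored for the whole collection. The user's notion of similarity, meanwhile, is revealed gradually, through judgments that two images are or are not related. It is therefore desirable to choose a small vocabulary while these judgments are still arriving.

Mallapragada, Jin and Jain [14] formulated this task as online learning of nonnegative word weights from must-link and cannot-link constraints. Their group-LASSO method removed about 80% of the words in experiments and performed comparably to batch search. Their theorem, however, bounds only the number of prediction mistakes. It leaves open the question behind the method: *how small can a vocabulary chosen online be, compared with the smallest one in hindsight?*

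In this paper, we answer this question for learners that keep all past constraints correctly classified and are charged for every word they ever use. In the range stated in the abstract, the optimal ratio is

$$\Theta(b^2\log m\log T).$$

In the language of linear programming, this is the competitive ratio $\Theta(\varepsilon^{-2}\log m\log T)$ for choosing online the support of a solution to a mixed packing and covering system, with relative error $\varepsilon\asymp1/b$.

The difficult direction is the lower bound. A factor $\varepsilon^{-2}\log T$ is the familiar cost of rounding a fractional solution, but a learner with unlimited time need not round anything. At every moment it can compute an exact solution with at most $k$ words. Neither an integrality gap nor a hardness reduction applies to such a learner.

We instead spread a secret over the optimal vocabulary with a locally decodable code. Each newly revealed symbol of the secret forces $\Omega(k)$ new words, unless the learner already holds $\Omega(kb^2\log T)$ useful ones. A learner that does hold so many is made to lose half of them, and this is repeated $\Omega(\log m)$ times.

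## 2. Related work

Online distance learning from pairs goes back to POLA [16]. Shrinkage and truncation methods [11, 14] encourage sparse weights, but their guarantees concern mistakes or regret and depend on norms of the data and the comparator. In batch mode, minimizing the support of an exact solution of a linear system is hard to approximate [2].

With cannot-link constraints alone, our problem is online set cover. Its ratio is $O(\log m\log T)$ regardless of $b$ [1, 5], and Korman [10] proved a matching bound for efficient algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We claim no novelty for the order $\log m\log T$ at constant $b$. The contribution is the tight joint dependence on $b$, $m$ and $T$ once must-link constraints are present.

Azar et al. [3] study online mixed packing and covering where the packing constraints are known in advance, variables only increase, and polylogarithmic violation is allowed. Bhattacharya et al. [4] allow both kinds of constraint to arrive online, with violation $1+\varepsilon$. They minimize the $\ell_1$ movement of a fractional solution rather than its support.

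Approximate solutions with support $O(\varepsilon^{-2}\log T)$ in zero-sum games are classical [12], and Klein and Young [9] prove corresponding lower bounds. Those lower bounds use instances that have no sparse solution. Ours always have one.

The algorithm below combines standard tools: a perspective relaxation [7], multiplicative updates for online covering [1, 5], and randomized rounding. The lower bound borrows three ideas:

- consistency tests by complementary sets, from Lund and Yannakakis [13];
- local decoding and list decoding along lines [8, 17];
- repeated halving among copies of an instance, as in [10].

The new ingredients are a test that detects lists of size $b^2\log T$ rather than $\log T$, and the use of local decoding to charge the learner in every round.

## 3. Problem formulation

Images are histograms over $m$ words, and the words are partitioned into $s$ groups. Selection of individual words is the case $s=m$. The $t$-th constraint is $(\mathbf x_t,\mathbf x'_t,y_t)$, with $y_t=1$ for must-link and $y_t=-1$ for cannot-link. For $\mathbf w\in\mathbb R^m_+$, put

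$$d_{tg}(\mathbf w)=\sum_{j\in g}w_j(x_{tj}-x'_{tj})^2,\qquad d_t(\mathbf w)=\sum_{g=1}^s d_{tg}(\mathbf w).$$

Fix $b\ge2$. The loss of [14] is $\max(0,1-y_t(b-d_t(\mathbf w)))$. It vanishes when $d_t\le b-1$ for a must-link pair, and when $d_t\ge b+1$ for a cannot-link pair. Let $k_t$ be the least number of groups supporting a vector with zero loss on the first $t$ constraints. We assume that such a vector exists.

A vector is *consistent* with constraint $t$ if $y_t(b-d_t(\mathbf w))\ge0$. After each constraint, the learner must hold:

1. a set $S_t\supseteq S_{t-1}$ of *admitted* groups;
2. a vector $\mathbf w_t\ge0$ supported on $S_t$ and consistent with constraints $1,\dots,t$.

Weights may change freely. A learner that discards groups is covered by taking $S_t$ to be all the groups it has used so far. The stream is fixed before the learner's coins are tossed. The *competitive ratio* is the supremum of $\mathbb E|S_t|/k_t$ over streams and times $t\le T$ with $k_t\ge1$.

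For $\mathbf a\ge0$, call $\mathbf a\cdot\mathbf v\le1$ a *packing* inequality and $\mathbf a\cdot\mathbf v\ge1$ a *covering* inequality. A *relaxed solution* is a vector $\mathbf v\ge0$ that satisfies the packing inequalities, and satisfies the covering inequalities with right-hand side

$$\kappa=\frac{b-1}{b+1}.$$

**Lemma 1.** *Any finite collection of packing and covering inequalities in $m'$ variables can be represented by pairwise constraints on $2m'+1$ words, one constraint per inequality. For every subcollection, an exact solution gives a zero-loss vector with the same support size. A consistent vector gives a relaxed solution, and each word contributes to at most one fixed variable.*

*Proof.* Choose a small $\lambda>0$ common to all inequalities. For a packing inequality, let $\alpha_j=\sqrt{\lambda(b-1)a_j}$ and $y=1$. For a covering inequality, let $\alpha_j=\sqrt{\lambda(b+1)a_j}$ and $y=-1$. Use the histograms

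$$\mathbf x=\Big(\boldsymbol\alpha,\mathbf 0,1-\sum_j\alpha_j\Big),\qquad \mathbf x'=\Big(\mathbf 0,\boldsymbol\alpha,1-\sum_j\alpha_j\Big).$$

Their weighted squared distance is $(b\mp1)\,\mathbf a\cdot\mathbf v$, where $v_j=\lambda(w_j+w_{m'+j})$. Zero loss is therefore the same as exact feasibility of $\mathbf v$. If $\mathbf w$ is consistent, then $\frac{b-1}{b}\mathbf v$ is a relaxed solution. □

In the lower bounds we accordingly work with inequalities, and refer to their variables as words.

## 4. Online algorithm using a covering relaxation

Let $K_t$ be the set of $\mathbf z\in\mathbb R^s_+$ for which some $\mathbf w\ge0$, called a *witness*, satisfies the following for all $\tau\le t$:

$$d_\tau(\mathbf w)\le b-1\quad\text{and}\quad d_{\tau g}(\mathbf w)\le(b+1)z_g\ \text{ for all }g,\qquad\text{if }y_\tau=1,\tag{1}$$

$$\sum_g\min\{d_{\tau g}(\mathbf w),(b+1)z_g\}\ge b+1,\qquad\text{if }y_\tau=-1.\tag{2}$$

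The sets $K_1\supseteq K_2\supseteq\cdots$ are polyhedra, and each is closed under increasing coordinates. The indicator of any set of groups supporting a zero-loss vector lies in $K_t$. Thus both kinds of pairwise constraint become covering conditions on $\mathbf z$.

### 4.1. Algorithm

Initially $z_g=1/s$, and independent thresholds $\theta_g$ are drawn uniformly from $[0,1]$. On receiving constraint $t$, perform the following steps.

**Step 1.** While $\mathbf z\notin K_t$, find $\mathbf c\ge0$ with $\mathbf c\cdot\mathbf z<1$ and $\mathbf c\cdot\mathbf z'\ge1$ for all $\mathbf z'\in K_t$. Update

$$z_g\leftarrow z_g(1+\min\{c_g,1\}).$$

Such a vector exists by separation. Upward closure makes its coefficients nonnegative, and $\mathbf z\ge0$ then allows the right-hand side to be normalized to 1.

**Step 2.** Deterministically compute a witness $\mathbf w$ for $\mathbf z$. Set

$$\rho_t=3(b+1)^2\ln(2t^3),\qquad p_g=\min\{1,\rho_tz_g\}.$$

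**Step 3.** Admit the sample $G=\{g:\theta_g\le p_g\}$. Form $\widehat{\mathbf w}$ by dividing the weights in each group $g\in G$ by $p_g$ and setting all other weights to zero.

**Step 4.** Call a sample *successful* if $y_\tau(b-d_\tau(\widehat{\mathbf w}))>0$ for all $\tau\le t$. If $G$ is unsuccessful, draw fresh samples with the same inclusion probabilities until one succeeds, and admit that one. The thresholds $\theta_g$ are not changed. Output the vector of the successful sample.

### 4.2. Theoretical analysis

We first bound the fractional vocabulary.

**Lemma 2.** *Suppose $k_t\ge1$, and let $N_0=3k_t\lceil\log_2 2s\rceil$. Through time $t$, Step 1 makes fewer than $N_0$ updates, and $\|\mathbf z\|_1\le N_0$.*

*Proof.* An update adds less than 1 to $\|\mathbf z\|_1$. After $N$ updates, therefore, $\|\mathbf z\|_1\le1+N$.

Let $O$ be an optimal set of $k_t$ groups. Its indicator satisfies every separating inequality used so far, so $\sum_{g\in O}\min\{c_g,1\}\ge1$. Since $1+a\ge2^a$ on $[0,1]$, each update at least doubles $\prod_{g\in O}sz_g$. Hence

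$$2^N\le\big(s(1+N)\big)^{k_t}.$$

At $N=N_0\le3s^2$, the right side is at most $(4s^3)^{k_t}<2^{N_0}$. So $N$ never reaches $N_0$. □

The next lemma shows that sampling preserves the labels.

**Lemma 3.** *For any $\mathbf z\in K_t$ and any witness, a sample with independent inclusion probabilities $p_g=\min\{1,\rho_tz_g\}$ is unsuccessful with probability at most $1/(2t^2)$.*

*Proof.* Fix $\tau\le t$. For a must-link pair, let $a_g=d_{\tau g}(\mathbf w)$. For a cannot-link pair, use (2) to choose $0\le a_g\le\min\{d_{\tau g}(\mathbf w),(b+1)z_g\}$ with sum exactly $b+1$. In both cases $a_g\le(b+1)z_g$.

Let $X=\sum_{g\in G}a_g/p_g$. In the first case, $d_\tau(\widehat{\mathbf w})=X$ and $\mathbb EX\le b-1$. In the second, $d_\tau(\widehat{\mathbf w})\ge X$ and $\mathbb EX=b+1$. Failure thus requires a one-sided deviation of at least 1.

Terms with $p_g=1$ are constant. The others lie in $[0,B]$ with $B=(b+1)/\rho_t$, so $\operatorname{Var}X\le B(b+1)$. Bernstein's inequality bounds the failure probability by

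$$\exp\left(-\frac1{2B(b+1)+2B/3}\right)\le\exp\left(-\frac{\rho_t}{3(b+1)^2}\right)=\frac1{2t^3}.$$

Sum over $\tau\le t$. □

**Theorem 1.** *The algorithm always classifies all past constraints strictly correctly. Whenever $k_t\ge1$,*

$$\mathbb E|S_t|\le27\,(b+1)^2\,\lceil\log_2 2s\rceil\,\ln(2t^3)\;k_t.$$

*Proof.* Correctness is enforced by Step 4. The probabilities $p_g$ are deterministic and nondecreasing in time. The samples of Step 3 are therefore nested, and their union has expected size at most $\rho_tN_0$.

At time $\tau$, fresh samples are needed with probability at most $1/(2\tau^2)$. A fresh sample conditioned on success has expected size at most $2\rho_tN_0$. The total is at most

$$\rho_tN_0\Big(1+\sum_{\tau\ge1}\tau^{-2}\Big)\le3\rho_tN_0.\qquad\square$$

### 4.3. Implementation details

For statements about running time, the input consists of $b$ and the squared coordinate differences, given as rationals. With one variable for each minimum in (2), membership in $K_t$ is a linear program in which $\mathbf z$ appears only on the right-hand side.

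If this program is infeasible, Farkas' lemma supplies $\mathbf c$. The multipliers can be taken on an extreme ray of a cone that does not depend on $\mathbf z$, so their bit length is polynomial in the input. Lemmas 2 and 3 then give expected polynomial time. Neither $T$ nor $k_T$ needs to be known.

## 5. Hard instances and results

### 5.1. Tests that detect short lists

The following lemma is the source of the factor $b^2$. A small family of covering inequalities forces an arbitrary measure to overlap a sparse one.

**Lemma 4.** *Let $Y$ have $q$ elements, let $r\ge1$, and put $M=\exp(72r/(b+1)^2)$. There is a family $\mathcal H$ of at most $1400q^2(b+1)^2M$ subsets of $Y$ with the following property. Suppose that nonnegative measures $\mu,\nu$ on $Y$ have mass at most 1 and satisfy*

$$\mu(Y\setminus H)+\nu(H)\ge\kappa\qquad\text{for all }H\in\mathcal H.\tag{3}$$

*If $\mu$ is supported on a set $A$ with $|A|\le r$, then $\nu(A)\ge1/10$. Independent random sampling produces such a family with probability at least $7/8$.*

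*Proof.* Set $\gamma=\frac{8}{3(b+1)}\le\frac89$ and $\eta=\gamma/20$, so that $\kappa=1-3\gamma/4$.

Let $P$ be the law of a random set containing each element independently with probability $1/9$. For $|A|\le r$, let $P_A$ raise this probability to $1/9+\gamma$ on $A$. The likelihood ratio $\Lambda_A=dP_A/dP$ satisfies

$$\mathbb E_P\Lambda_A^2=\left(1+\tfrac{81}{8}\gamma^2\right)^{|A|}\le M.$$

Draw a batch $H_1,\dots,H_N$ from $P$, where $N=\lceil6qM/\eta^2\rceil\le338q(b+1)^2M$. Put $\lambda_i=\Lambda_A(H_i)/N$, and consider the $2q+1$ sums

$$\sum_i\lambda_i,\qquad\sum_i\lambda_i\mathbf 1[\sigma\in H_i],\qquad\sum_i\lambda_i\mathbf 1[\sigma\notin H_i]\qquad(\sigma\in Y).$$

Their means are $1$, $P_A(\sigma\in H)$ and $P_A(\sigma\notin H)$, and each has variance at most $M/N$. By Chebyshev's inequality, all are within $\eta$ of their means with probability at least $1/2$. In that case, call the batch *accurate for $A$*.

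Let $\mathcal H$ consist of $q+3$ independent batches, which meets the stated size bound. There are at most $2^q$ sets $A$, so with probability at least $7/8$ each has an accurate batch.

Given $\mu,\nu,A$, multiply (3) by the weights $\lambda_i$ of an accurate batch and sum. This gives

$$\kappa(1-\eta)\le\left(\tfrac89-\gamma+\eta\right)+\left(\tfrac19+\eta\right)+\gamma\,\nu(A).$$

Hence $\gamma\,\nu(A)\ge\gamma/4-3\eta=\gamma/10$. □

### 5.2. Construction of the stream

**Parameters:** Let $m,T\ge2$. For a sufficiently small absolute constant $c>0$, assume

$$b^2\ln m\ln T\le\exp\left(c\sqrt{\ln\min\{m,T\}}\right).\tag{4}$$

The left side exceeds $1.9$, so (4) forces $m$ and $T$ to be large. Set

$$r=\left\lfloor\frac{(b+1)^2\ln T}{144}\right\rfloor,\qquad J=\left\lfloor\tfrac12\log_2m\right\rfloor,\qquad R=rJ,\qquad n=\lceil\log_2R\rceil.$$

Choose a prime $q$ with $2\cdot10^4R^2+1<q\le5\cdot10^4R^2$. Fix a family $\mathcal H$ from Lemma 4 for $Y=\mathbb F_q$, noting that $M\le\sqrt T$. Fix distinct *anchors* $u_1,\dots,u_R\in\{0,1\}^n\subset\mathbb F_q^n$ and a set of $2^J$ *tags*.

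**Vocabulary:** There are two kinds of words.

- A *point word* $(u,\sigma,\omega)$ consists of a point $u\in\mathbb F_q^n$, a value $\sigma\in\mathbb F_q$ and a tag $\omega$.
- A *line word* $(i,L,h)$ consists of an index $i\le R$, an affine line $L$ through $u_i$, and a polynomial $h$ of degree at most $n$ on $L$.

**Hidden choices:** Let $f$ be a uniformly random multilinear polynomial on $\mathbb F_q^n$. Such a polynomial is freely determined by its values on $\{0,1\}^n$. Hence $f(u_1),\dots,f(u_R)$ are independent and uniform.

The stream has $R$ rounds, divided into $J$ epochs of $r$ rounds. Initially all tags are *live*. At the end of each epoch, a uniformly random half of the live tags is *retired*, independently of everything else. One tag $\omega^*$ survives. A point word is live when its tag is live.

**Constraints:** Consider round $i$ and a weight vector $\mathbf v$. For each point $u$, define a measure on $\mathbb F_q$ by

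$$\mu_u(\sigma)=\sum_{\omega\text{ live}}v_{(u,\sigma,\omega)}.$$

Call $(i,L,h)$ *active* if $h(u_i)=f(u_i)$. For $u\ne u_i$, let $L$ be the line through $u_i$ and $u$, and define

$$\nu_u(\sigma)=\sum_{h:\ (i,L,h)\text{ active},\ h(u)=\sigma}v_{(i,L,h)}.$$

Round $i$ presents the following inequalities, in a fixed order:

$$\mu_u(\mathbb F_q)\le1\quad\text{for all }u,\qquad\qquad\sum_{h:\ (i,L,h)\text{ active}}v_{(i,L,h)}\le1\quad\text{for all }L\ni u_i,\tag{5}$$

$$\mu_u(\mathbb F_q\setminus H)+\nu_u(H)\ge1\quad\text{for all }u\ne u_i,\ H\in\mathcal H.\tag{6}$$

All coefficients are 0 or 1. The round reveals only $f(u_i)$ and the current live tags.

**Lemma 5.** *Every such stream is represented by at most $T$ pairwise constraints on at most $m$ words. It has a zero-loss vector supported on at most $2q^n$ words.*

*Proof.* The number of pairs $(i,L)$ is $R(q^n-1)/(q-1)\le q^n$. Give weight 1 to every word $(u,f(u),\omega^*)$ and every word $(i,L,f|_L)$, and weight 0 to all others. The restrictions $f|_L$ have degree at most $n$, and these line words are active. In each round, $\mu_u$ and $\nu_u$ both equal the unit mass at $f(u)$. Thus (5) and (6) hold with equality.

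After Lemma 1 is applied to all inequalities that can occur, there are at most $5q^{2n+1}\sqrt m$ words. A stream has at most

$$3Rq^n|\mathcal H|\le4200\,Rq^{n+2}(b+1)^2\sqrt T$$

constraints. Since $(b+1)^2=O(R)$, the factors multiplying $\sqrt m$ and $\sqrt T$ are $\exp(O(\ln^2R))$. Also $R\le b^2\ln m\ln T$. By (4), these factors are at most $\sqrt{\min\{m,T\}}$ when $c$ is small enough. □

The central step is that revealing one field element invalidates a small vocabulary at most points.

**Lemma 6.** *Fix a deterministic learner and a history before round $i$. Suppose that it has admitted at most $rq^n/10$ currently live point words. Then it admits at least $q^n/2$ new point words during the round, in expectation over $f(u_i)$.*

*Proof.* Call $u$ *light* if at most $r$ live words at $u$ have been admitted. At most $q^n/10$ points are not light. For light $u$, let $A_u$ be the set of values of those words. For other points, let $A_u=\varnothing$. These sets are determined by the history, and $f(u_i)$ is still uniform.

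Fix a line $L$ through $u_i$. Call a polynomial $h$ of degree at most $n$ on $L$ *popular* if $h(u)\in A_u$ for at least $(q-1)/100$ points $u\in L\setminus\{u_i\}$.

There are fewer than $200r$ popular polynomials. Indeed, at most $r(q-1)$ pairs $(u,\sigma)$ have $u\in L\setminus\{u_i\}$ and $\sigma\in A_u$, and the graphs of two distinct polynomials share at most $n$ pairs. Given $200r$ popular polynomials, inclusion–exclusion would yield

$$r(q-1)\ge2r(q-1)-\tfrac12n(200r)^2.$$

This implies $q-1\le2\cdot10^4nr\le2\cdot10^4R^2$, contrary to the choice of $q$.

Call $L$ *good* if no popular polynomial takes the value $f(u_i)$ at $u_i$. This has probability at least $1-200r/q\ge0.99$.

Let $\mathbf v$ be the learner's relaxed solution at the end of the round. On a good line, every active polynomial is unpopular, and their total weight is at most 1 by (5). Therefore

$$\sum_{u\in L\setminus\{u_i\}}\nu_u(A_u)\le\frac{q-1}{100}.$$

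At most one tenth of these points can have $\nu_u(A_u)\ge1/10$.

The lines through $u_i$ partition the remaining points. The expected number of light points $u\ne u_i$ with $\nu_u(A_u)<1/10$ is thus at least

$$0.89(q^n-1)-0.1q^n\ge q^n/2.$$

At each such point, (5), the relaxed form of (6), and Lemma 4 show that $\mu_u$ is not supported on $A_u$. So a new live word at $u$ has been admitted. □

### 5.3. Results and discussion

**Theorem 2.** *Under (4), every randomized learner has competitive ratio $\Omega(b^2\log m\log T)$ on streams of at most $T$ constraints over $m$ words in singleton groups. The implied constant is absolute, and no restriction is placed on time or memory.*

*Proof.* Use the random stream of Section 5.2 and condition on the learner's coins.

Fix an epoch. Let $\pi$ be the probability that, just before the retirement ending it, the learner has admitted more than $rq^n/10$ live point words. Each of these words is retired with probability $1/2$. The expected number of admitted words retired in this epoch is therefore at least $\pi rq^n/20$.

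Within the epoch, the number of admitted live words never decreases. So the hypothesis of Lemma 6 holds at the start of each of its $r$ rounds with probability at least $1-\pi$. The expected number of admissions in the epoch is at least $(1-\pi)rq^n/2$.

Admissions and retirements together thus have expectation at least $rq^n/20$ in each epoch. A word is admitted at most once and retired at most once. The final vocabulary $S$ therefore satisfies

$$\mathbb E|S|\ge Jrq^n/40.$$

Average over the coins. Some fixed stream satisfies the same bound, and by Lemma 5 its optimum is at most $2q^n$. The ratio is at least $rJ/80=\Omega(b^2\log m\log T)$. □

Theorems 1 and 2 determine the ratio throughout the range (4). When $T$ is polynomial in $m$, this includes all $b$ up to $\exp(c'\sqrt{\log m})$ for some $c'>0$. In particular, a learner that must solve 0/1 packing and covering inequalities *exactly* has ratio $\exp(\Omega(\sqrt{\log m}))$, already with $m$ inequalities.

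The same tests settle the batch problem, in which all constraints are given and one seeks a consistent vector of small support.

A *label cover* instance is a bipartite multigraph with a label set for each side and, for each edge $e$, a map $\pi_e$ from left labels to right labels. Its value is the largest fraction of edges whose maps are respected by a labeling. We use the following theorem of Dinur and Steurer [6], which builds on [15]. For every fixed $a>0$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-a}$, on instances whose size and alphabets are at most $N$.

**Theorem 3.** *In batch mode, a consistent vector on $O(b^2k_T\log 2T)$ groups in expectation can be found in expected polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time randomized algorithm has ratio $c_1b^2\ln T$, for an absolute constant $c_1>0$. This holds for each fixed $b\ge2$, and for $b=\Theta(\log^aT)$ with any fixed $a>0$.*

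*Proof.* For the algorithm, minimize $\|\mathbf z\|_1$ over $K_T$. The optimum is at most $k_T$. Then sample as in Lemma 3 until success.

For hardness, take a label cover instance of large size $N$, with $b$ fixed or $b=\Theta(\log^aN)$. Put $r=\lfloor(b+1)^2\ln N\rfloor$, and sample $\mathcal H$ on the right alphabet $Y$ as in Lemma 4.

Make $N\deg(u)$ copies of each right vertex $u$, and let $Q\ge N$ be the total number of copies. Create a word for each label of each copy and of each left vertex. Require total weight at most 1 at each copy and each left vertex. For every copy of $u$, every edge $e$ at $u$, and every $H\in\mathcal H$, impose

$$\mu(Y\setminus H)+\nu(H)\ge1.$$

Here $\mu$ is the weight on the copy's labels, and $\nu$ is the image under $\pi_e$ of the weight at the left endpoint. The number of inequalities satisfies $N\le T\le N^{80}$.

A labeling of value 1 gives an exact solution on at most $2Q$ words.

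Conversely, suppose that $\mathcal H$ has the property in Lemma 4 and that a relaxed solution uses at most $rQ/2$ words. At least half the copies use at most $r$ words. Hence at least half the edges have a right endpoint with such a copy.

Label each of these right vertices uniformly from the support of one such copy. Label each left vertex according to its weights, assigning any missing probability arbitrarily. By Lemma 4, each edge in question is satisfied with probability at least $1/(10r)$. The value is then at least $1/(20r)$, which exceeds the soundness bound when its exponent is chosen large enough.

Run an algorithm of ratio $r/32$, and accept if it returns at most $rQ/2$ words. By Markov's inequality, instances of value 1 are accepted with probability at least $7/8$. Instances of small value are accepted with probability at most $1/8$. Finally, $r/32\ge c_1b^2\ln T$ for an absolute constant $c_1$. □

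The dependence on $T$ eventually saturates, at a level that can also be determined.

**Theorem 4.** *On streams of any length with optimum at most $k$, a learner with unlimited time can maintain zero loss using $O(k^2\log 2s)$ groups in expectation. For $s=m$ large and $1\le k\le m^{1/6}$, every consistent learner needs $\Omega(k^2\log m)$ words on some such stream.*

*Proof.* The upper bound is the usual random-order argument. For sizes $j=1,2,4,\dots$, capped at $s$, order the $j$-sets of groups at random. Hold the first set that still supports a zero-loss vector, and move to the next size when none remains.

List the $j$-sets by the time at which they become infeasible, latest first. The $i$-th is ever held only if it precedes the previous $i-1$ in the random order, which has probability $1/i$. Size $j$ therefore costs at most $j(1+j\ln s)$ in expectation. Only sizes below $2k$ are reached, and summing gives the bound.

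For the lower bound, take $m'=\lfloor(m-1)/2\rfloor$ variables and $\Lambda=\lfloor\frac k8\log_2m'\rfloor$. For large $m$, we have $\Lambda k\le\sqrt{m'}$. Draw $2^\Lambda$ independent uniform $k$-tuples of variables.

If some $N\le\Lambda$ tuples cover fewer than $Nk/2$ variables, then more than half of their entries repeat an earlier entry. The probability that this happens for any $N$ and any choice of tuples is at most

$$\sum_{N=1}^{\Lambda}2^{\Lambda N}\,2^{Nk}\,(m')^{-Nk/4}\le\sum_{N\ge1}\big(2(m')^{-1/8}\big)^{Nk}<1.$$

Fix a family for which it never happens, and declare all its tuples live. In each of $\Lambda$ rounds, present $\sum_{j\in C}v_j\ge1$ for every set $C$ meeting all live tuples. Then retire a random half of the live tuples. The final survivor gives an exact solution on at most $k$ words.

Before each retirement, the learner's vocabulary must contain a live tuple, since otherwise its complement is a violated set $C$. Designate one such tuple. It is retired with probability $1/2$.

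The designated tuples that are retired in their own round are distinct. Their number is at most $\Lambda$ and has mean $\Lambda/2$. By the choice of the family, the expected vocabulary size is at least $k\Lambda/4$. □

Table 1 collects the results.

| Setting | Optimal ratio | Scope of the lower bound |
|---|---|---|
| Online, $T$ constraints | $\Theta(b^2\log m\log T)$ | Unconditional, in the range (4) |
| Batch, polynomial time | $\Theta(b^2\log T)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$, with $b$ as in Theorem 3 |
| Online, unlimited stream | $\Theta(k\log m)$ | Unconditional, $k\le m^{1/6}$ |

Table 1. Words used, relative to the smallest zero-loss vocabulary.

## 6. Summary and conclusions

Pruning a vocabulary online from pairwise constraints costs a factor $\Theta(b^2\log m\log T)$ over the best vocabulary in hindsight. A polynomial-time algorithm attains this factor, and in the range (4) unlimited computation improves it by at most a constant. The factor $b^2$ is caused by must-link constraints. Among efficient algorithms, and under the conditions of Theorems 2 and 3, working online costs a factor $\Theta(\log m)$ over batch selection.

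The algorithm stores past constraints and assumes that a zero-loss weighting exists. Whether the lower bound extends to $b=m^{\Omega(1)}$ with polynomially many constraints remains open. The restriction in the present proof comes from the length of the code and the number of polynomials on a line.
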